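# On the number of local maximizers in triality theory

Claude

*Autonomous unpublished manuscript*

**Abstract** The "double-max duality" of canonical duality theory pairs the local maximizers of $f=q_0+V(q_1,\dots,q_m)$, where the $q_i$ are quadratic on $\mathbb R^n$ and $V$ is convex, with those of a dual function. We ask how many strict local maximizers a given smooth $V$ can produce, and when this number is bounded independently of $n$. For $m=1$ the answer is governed by the order $k$ of strict matrix convexity of the conjugate $V^*$. On an interval where this order is constant, the maximal number is exactly $\min\{n+1,k\}$, and every $k\in\{1,2,\dots,\infty\}$ occurs. For $m\ge2$ there is no intermediate behaviour: either there is never more than one strict local maximizer, or $n+1$ of them occur for every $n$. A fourth order inequality decides between the two cases. Among smooth finite functions with positive definite Hessian, only the quadratic ones fall in the first case.

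## 1 Introduction

Describing the triality theory, Gao and Wu [5] write:

"The canonical min-max duality provides a sufficient condition for global minimum, while the double-min and double max dualities can be used to identify respectively the largest local minimum and local maximum."

Zălinescu [16] gave a rigorous account of these dualities for $f=q_0+V\circ q$, with $q_0$ and $q=(q_1,\dots,q_m)^T$ quadratic and $V$ convex. His results, like those he discusses, concern one critical pair which is already given. For the min-max duality this is enough, because a pair with positive definite Lagrangian Hessian gives the unique global minimizer. For the double-max duality one would also like to know among how many pairs the largest local maximum has to be sought.

The function $V$ is fixed by the model, while the quadratic data and the dimension $n$ vary. The dual function always has $m$ variables, so one may hope for a bound depending only on $V$. Our aim is to find when such a bound exists, and what it is.

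For $m=1$ the answer comes from the theory of matrix convex functions (Proposition 5 and Corollary 6). The upper bound rests on a mean value theorem for such functions, proved in Section 3. For $m\ge2$ we show that if $V$ permits two strict local maximizers, then it permits arbitrarily many (Proposition 9 and Corollary 10). Earlier work is discussed in Section 6.

## 2 Preliminaries

We use the notation of [16]. Let $V:\mathbb R^m\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous, with conjugate $V^*$. Let
$$f:=q_0+V\circ q,\qquad q_i(x):=\tfrac12\langle x,A_ix\rangle-\langle b_i,x\rangle+c_i\quad(x\in\mathbb R^n,\ 0\le i\le m),$$
with $A_i$ symmetric. Set
$$L(x,\sigma):=q_0(x)+\langle q(x),\sigma\rangle,\qquad \Xi(x,\sigma):=L(x,\sigma)-V^*(\sigma),$$
$$A(\sigma):=A_0+\sum_{i=1}^m\sigma_iA_i,\qquad b(\sigma):=b_0+\sum_{i=1}^m\sigma_ib_i,\qquad Y^-:=\{\sigma\mid A(\sigma)\prec0\}.$$
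On the open convex set $Y^-$ one defines
$$x(\sigma):=A(\sigma)^{-1}b(\sigma),\qquad D_L(\sigma):=L(x(\sigma),\sigma)=\max_xL(x,\sigma),\qquad D:=D_L-V^*.$$
Then $\nabla D_L(\sigma)=q(x(\sigma))$. Throughout we assume:

**(H)** $U\subset\operatorname{dom}V^*$ is a nonempty open convex set on which $V^*$ is of class $C^\infty$ and $\nabla^2V^*\succ0$.

Then $\nabla V^*$ is a diffeomorphism of $U$ onto an open set $U'$. For $y\in U'$ the convex set $\partial V(y)$ meets $U$ in exactly one point, and so it is a singleton. Hence $\nabla V=(\nabla V^*|_U)^{-1}$ on $U'$. Put $X_U:=q^{-1}(U')$ and $\sigma(x):=\nabla V(q(x))$ for $x\in X_U$. We have
$$\Xi(x,\sigma)\le f(x)\quad(x\in X_U,\ \sigma\in U),\quad\text{with equality iff }\sigma=\sigma(x),\tag{1}$$
$$\Xi(x,\sigma)\le D(\sigma)\quad(x\in\mathbb R^n,\ \sigma\in U\cap Y^-),\quad\text{with equality iff }x=x(\sigma).\tag{2}$$

We need the double-max duality in the following form, for which no novelty is claimed.

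**Proposition 1** *The map $x\mapsto\sigma(x)$ is a bijection from the strict local maximizers of $f$ in $X_U$ onto those of $D$ in $U\cap Y^-$. The values of $f$ and $D$ at corresponding points are equal.*

Proof. Let $\bar x\in X_U$ be a strict local maximizer of $f$, and $\bar\sigma:=\sigma(\bar x)$. By (1), $\bar x$ is a strict local maximizer of the quadratic function $\Xi(\cdot,\bar\sigma)$. Hence $\bar\sigma\in Y^-$, $\bar x=x(\bar\sigma)$ and $D(\bar\sigma)=f(\bar x)$. For $\sigma$ near $\bar\sigma$,
$$D(\sigma)=\Xi(x(\sigma),\sigma)\le f(x(\sigma))\le f(\bar x).$$
Equality throughout forces $x(\sigma)=\bar x$, and then $\sigma=\bar\sigma$.

Conversely, let $\bar\sigma\in U\cap Y^-$ be a strict local maximizer of $D$, and $\bar x:=x(\bar\sigma)$. From $\nabla D(\bar\sigma)=0$ we get $\bar x\in X_U$ and $\sigma(\bar x)=\bar\sigma$. For $x$ near $\bar x$ we have $f(x)=\Xi(x,\sigma(x))\le D(\sigma(x))\le D(\bar\sigma)$. By (2), equality holds throughout exactly for $x=\bar x$. □

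Let $M_n(V,U)$ be the supremum, over all quadratic functions $q_0,\dots,q_m$ on $\mathbb R^n$, of the number of strict local maximizers of $f$ in $X_U$. Let $M_\infty(V,U):=\sup_nM_n(V,U)$. Taking $q$ constant with value in $U'$ and $q_0:=-\|\cdot\|^2$, we see that $M_n(V,U)\ge1$.

We denote by $\Gamma^\infty(\mathbb R^m)$ the class of $C^\infty$ functions $V:\mathbb R^m\to\mathbb R$ with $\nabla^2V\succ0$ everywhere. For such $V$, (H) holds with $U:=\operatorname{int}(\operatorname{dom}V^*)$, and $X_U=\mathbb R^n$ (see [13, Th. 26.5]). In this case we write simply $M_n(V)$ and $M_\infty(V)$.

For a subset $J$ of a Euclidean space, let $\mathcal R_r(J)$ be the set of functions
$$R=\alpha+\sum_{i=1}^r\frac{\beta_i^2}{\ell_i},\qquad\alpha,\beta_i,\ell_i\text{ affine},\quad\ell_i>0\text{ on }J.\tag{3}$$
The union $\mathcal R(J):=\bigcup_{r\ge0}\mathcal R_r(J)$ is a convex cone.

**Proposition 2** (i) *Let $\sigma^0\in Y^-$, $v\in\mathbb R^m$ and $J:=\{s\in\mathbb R\mid\sigma^0+sv\in Y^-\}$. Then $s\mapsto D_L(\sigma^0+sv)$ belongs to $\mathcal R_n(J)$.*

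(ii) *Let $U_0\subset U$ be open and $R\in\mathcal R(U_0)$. If $R-V^*$ has $k$ strict local maximizers in $U_0$, then $M_n(V,U)\ge\min\{n+1,k\}$ for every $n\ge1$.*

Proof. (i) Because $A(\sigma^0)\prec0$, the matrices $A(\sigma^0+sv)$ are simultaneously diagonalizable by congruence. After a linear change of the variable $x$, the Lagrangian along the line has the form
$$\alpha+\sum_i(2\beta_ix_i-\ell_ix_i^2),\tag{4}$$
with $\alpha,\beta_i,\ell_i$ affine in $s$ and $\ell_i>0$ on $J$. Its maximum in $x$ is (3) with $r=n$.

(ii) Adding terms with $\beta_i=0$ and $\ell_i=1$, we may assume that $r\ge n$ in (3). Expression (4), with coefficients now affine in $\sigma$, is the Lagrangian of a family of quadratic functions on $\mathbb R^r$. For this family $U_0\subset Y^-$ and $D_L=R$. By Proposition 1, $f$ has $k$ strict local maximizers in $X_U$. Restrict the family to an $n$-dimensional affine subspace containing $\min\{n+1,k\}$ of them. □

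## 3 An auxiliary result

In this section all functions have one real variable and are $C^\infty$ near the interval considered. Define the Hankel matrices
$$K_k\varphi(s):=\Big(\frac{\varphi^{(i+j)}(s)}{(i+j)!}\Big)_{i,j=1}^k.$$
A function $\varphi$ is matrix convex of order $k$ on an open interval if and only if $K_k\varphi\succeq0$ there ([6], [7]). This explains our terminology, but it is not used in the proofs.

If $p$ is a polynomial of degree at most $k-1$, Leibniz' formula gives
$$\frac{(p^2\varphi)^{(2k)}(s)}{(2k)!}=\langle v,K_k\varphi(s)v\rangle,\qquad v_i:=\frac{p^{(k-i)}(s)}{(k-i)!}.\tag{5}$$
For affine $\beta,\ell$ one has $(\beta^2/\ell)''=2w\ell^{-3}$, where the constant $w:=(\beta'\ell-\beta\ell')^2$ can be given any nonnegative value by the choice of $\beta$. So, for $R$ as in (3) and $t_i:=-\ell_i'/\ell_i(s)$,
$$R''=\sum_{i=1}^r\frac{2w_i}{\ell_i^3},\qquad K_kR(s)=\sum_{i=1}^r\frac{w_i}{\ell_i(s)^3}\big(t_i^{\,j+l}\big)_{j,l=0}^{k-1}\succeq0.\tag{6}$$
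This matrix is positive definite exactly when at least $k$ of the $\ell_i$ with $w_i>0$ are pairwise nonproportional.

We also use Gauss quadrature in the following form (see [1, Ch. 1]).

**(Q)** If $\mu_0,\dots,\mu_{2k-1}\in\mathbb R$ and $(\mu_{j+l})_{j,l=0}^{k-1}\succ0$, then there are $t_1,\dots,t_k\in\mathbb R$ and $w_1,\dots,w_k>0$ such that $\mu_j=\sum_iw_it_i^j$ for $0\le j\le2k-1$.

We say that $g$ *alternates* on $T=\{s_0<\dots<s_{2r}\}$ if $(-1)^jg(s_j)\ge0$ for all $j$. It *alternates strictly* if all these inequalities are strict.

**Proposition 3** *Let $r\ge0$, $T=\{s_0<\dots<s_{2r}\}$ and $J:=[s_0,s_{2r}]$.*

(a) *If $h''$ alternates on $T$ and $p$ is a product of $r$ affine functions positive on $J$, then $(p^2h)^{(2r+2)}\ge0$ at some point of $J$.*

(b) *If $K_{r+1}\psi\succ0$ on $J$ and $R\in\mathcal R_r(J)$, then $(R-\psi)''$ does not alternate on $T$.*

(c) *If $\lambda_1,\dots,\lambda_\nu$ are pairwise nonproportional affine functions, positive on an open interval, and $c_1,\dots,c_\nu\ne0$, then $\sum_jc_j\lambda_j^{-3}$ has at most $\nu-1$ zeros there, counted with multiplicity.*

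Proof. For a positive affine function $\ell$,
$$(\ell h)^{(j+1)}=\ell^{-j}\big(\ell^{j+1}h^{(j)}\big)'.\tag{7}$$

(a) Suppose that $h^{(j)}$ has weakly alternating signs at $N+1$ increasing points, the last value being nonnegative. By (7) and the mean value theorem, $(\ell h)^{(j+1)}$ has the same property at $N$ intermediate points. Apply this to the $2r$ factors of $p^2$ in turn.

(b) Take $p:=\ell_1\cdots\ell_r$. Then $p^2R$ is a polynomial of degree at most $2r+1$. Hence $(p^2(R-\psi))^{(2r+2)}<0$ on $J$ by (5), and (a) gives the conclusion.

(c) The sum equals $h''$ for some $h=\sum_j\pm\beta_j^2/\lambda_j$, with $\beta_j$ and $\lambda_j$ linearly independent. If it had $\nu$ zeros, then by (7) and Rolle's theorem $(\lambda_1\cdots\lambda_{\nu-1}h)^{(\nu+1)}$ would have a zero. This derivative equals $\pm(P/\lambda_\nu)^{(\nu+1)}$, where $P:=\lambda_1\cdots\lambda_{\nu-1}\beta_\nu^2$. If $\lambda_\nu$ is constant, then $\deg P=\nu+1$. Otherwise $P/\lambda_\nu$ is a polynomial of degree at most $\nu$ plus a nonzero multiple of $1/\lambda_\nu$. In both cases the derivative has no zeros. □

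The next result is the announced mean value theorem. It places no restriction on the number of terms of $R$.

**Proposition 4** *Let $k\ge1$, let $T$ be a set of $2k+1$ real numbers, and $J:=\operatorname{conv}T$. Assume that $K_k\varphi\succ0$ on $J$, and that $(\varphi-R)''$ alternates strictly on $T$ for some $R\in\mathcal R(J)$. Then $K_{k+1}\varphi(\bar s)\succ0$ for some $\bar s\in J$.*

Proof. Fix $R_*\in\mathcal R(J)$ with $K_{k+1}R_*\succ0$ on $J$. Put $\psi:=\varphi-\varepsilon R_*$, with $\varepsilon>0$ so small that $K_k\psi\succ0$ on $J$ and $(\psi-R-\varepsilon R_*)''$ alternates on $T$. It is sufficient to find $\bar s\in J$ with $K_{k+1}\psi(\bar s)\succeq0$.

Call a set $S\subset J$ of $2k+1$ points *good* if there exists $Q\in\mathcal R(\operatorname{conv}S)$ such that $K_{k+1}Q\succ0$ on $\operatorname{conv}S$ and $(\psi-Q)''$ alternates on $S$. Thus $T$ is good.

*Step 1. If $S$ is good, then $Q$ can be chosen so that $Q''=\psi''$ on $S$.*

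Write $S=\{s_0<\dots<s_{2k}\}$ and $I:=[s_0,s_{2k}]$, and consider the convex cone
$$C:=\{(G''(s_j))_{j=0}^{2k}\mid G\in\mathcal R(I)\}\subset\mathbb R^{2k+1}.$$
Up to positive factors, the affine functions positive on $I$ are
$$\ell_\theta(s):=(1-\theta)(s-s_0)+\theta(s_{2k}-s),\qquad0<\theta<1.$$
Let $e(\theta)$ be the vector $(\ell_\theta(s_j)^{-3})_j$, normalized to have coordinate sum $1$. This curve extends continuously to $[0,1]$, with $e(0)$ and $e(1)$ the first and last coordinate vectors. By (6) and compactness, $\operatorname{cl}C$ is the convex conic hull of $e([0,1])$.

Let $y$ be a boundary point of $C$. Write
$$y=\gamma e(0)+\gamma'e(1)+\sum_{i=1}^r\gamma_ie(\theta_i),$$
with $\gamma,\gamma'\ge0$, $\gamma_i>0$ and distinct $\theta_i\in(0,1)$. There is $c\ne0$ such that $\langle c,\cdot\rangle\ge0$ on $\operatorname{cl}C$ and $\langle c,y\rangle=0$. Then $\gamma c_0=\gamma'c_{2k}=0$, and each $\theta_i$ is a multiple zero of the nonnegative function $\theta\mapsto\sum_jc_j\ell_\theta(s_j)^{-3}$.

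The affine functions $\theta\mapsto\ell_\theta(s_j)$ are pairwise nonproportional. By Proposition 3 (c), $c$ has at least $2r+1$ nonzero coordinates. Hence $r\le k$, and $\gamma=\gamma'=0$ if $r=k$. So one of the following holds:

(A) there is $G\in\mathcal R_{k-1}(I)$ with $G''(s_j)=y_j$ for $1\le j\le2k-1$;

(B) there is $G\in\mathcal R_k(I)$ with $G''(s_j)=y_j$ for $0\le j\le2k$.

For $\lambda\in[0,1]$ put $\psi_\lambda:=(1-\lambda)Q+\lambda\psi$ and $y^\lambda:=(\psi_\lambda''(s_j))_j$. Since $K_k\psi_\lambda\succ0$ on $I$, Proposition 3 (b) with $r=k-1$ excludes (A) for $y^\lambda$. If (B) held for $y^\lambda$, then $(G-Q)''=\lambda(\psi-Q)''$ on $S$, and so $(G-Q)''$ would alternate on $S$. This contradicts Proposition 3 (b) with $r=k$, because $K_{k+1}Q\succ0$.

Therefore the segment $[y^0,y^1]$ does not meet the boundary of $C$. Since $y^0\in C$, we get $y^1\in\operatorname{int}C$. So, for small $\eta>0$, the vector $y^1-\eta y^0$ comes from some $G\in\mathcal R(I)$. The function $G+\eta Q$ has the required properties.

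*Step 2. If $S$ is good, there is a good $S'\subset\operatorname{conv}S$ with $\operatorname{diam}S'\le\frac23\operatorname{diam}S$.*

Take $Q$ from Step 1 and any $z\in(s_0,s_{2k})\setminus S$. From $S\cup\{z\}$ delete either the first or the last point. On both resulting sets, $(\psi-Q)''$ vanishes except possibly at $z$. The positions of $z$ in the two sets have opposite parities. Hence one of the two sets is good.

Let $Z$ be the open middle third of $\operatorname{conv}S$. As long as the convex hull of the current good set contains $Z$, perform the above exchange with a new point $z\in Z$. Each exchange increases the number of points lying in $Z$, so the process stops. The convex hull of the last set misses a point of $Z$, which gives the estimate.

*Step 3. Passing to the limit.*

By Step 2 there are good sets $S_\nu$, with corresponding functions $Q_\nu$, whose convex hulls shrink to a point $\bar s\in J$. Put $\mu_j:=\psi^{(j+2)}(\bar s)/(j+2)!$. Let $\Lambda$ be the linear functional on polynomials given by $\Lambda(t^j):=\mu_j$. Take $t_1,\dots,t_k$ from (Q) and set
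$$P(t):=\prod_{i=1}^k(t-t_i),\qquad p(s):=\prod_{i=1}^k\big(1-t_i(s-\bar s)\big).$$
For large $\nu$ the factors of $p$ are positive on $\operatorname{conv}S_\nu$. By Proposition 3 (a), (5) and (6), there is $\xi_\nu\in\operatorname{conv}S_\nu$ with
$$(p^2\psi)^{(2k+2)}(\xi_\nu)\ge(p^2Q_\nu)^{(2k+2)}(\xi_\nu)\ge0.$$
Letting $\nu\to\infty$ and using (5), we obtain $\Lambda(P^2)\ge0$.

Every polynomial of degree at most $k$ has the form $aP+P_1$ with $\deg P_1<k$. We have $\Lambda(PP_1)=0$ by (Q), and $\Lambda(P_1^2)\ge0$ because $K_k\psi(\bar s)\succ0$. Hence $\Lambda((aP+P_1)^2)\ge0$, that is, $K_{k+1}\psi(\bar s)\succeq0$. □

## 4 The case $m=1$

Here $U$ is an interval. Define the *order of strict matrix convexity* of $V^*$ at $\sigma\in U$ by
$$\kappa(\sigma):=\sup\{k\ge1\mid K_kV^*(\sigma)\succ0\}\in\{1,2,\dots,\infty\}.$$
At a point where $\varphi''>0$, direct computation gives
$$K_2\varphi\succ0\iff3\varphi''\varphi^{(4)}>4(\varphi''')^2\iff\big((\varphi'')^{-1/3}\big)''<0.\tag{8}$$

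**Proposition 5** *Let $m=1$ and let $n,k\ge1$ be integers.*

(i) *If $\kappa(\bar\sigma)\ge k$ for some $\bar\sigma\in U$, then $M_n(V,U)\ge\min\{n+1,k\}$.*

(ii) *If $\kappa\ge n+1$ on $U$, then $M_n(V,U)=n+1$.*

(iii) *If $\kappa=k$ on $U$, then $M_n(V,U)=\min\{n+1,k\}$.*

Proof. (i) Put $\varphi(s):=V^*(\bar\sigma+s)$, and let $P_0$ be its Taylor polynomial of order $2k$ at $0$. Among the polynomials $P$ of degree at most $2k$, those with $K_kP(0)\succ0$ form an open set containing $P_0$. By (Q), each of them is the Taylor polynomial of a function
$$P(0)+P'(0)s+\sum_{i=1}^k\frac{w_is^2}{1-t_is}\in\mathcal R(\{0\}).$$
So there are $R_1,\dots,R_l\in\mathcal R(\{0\})$ such that the convex hull $\Sigma$ of their Taylor polynomials is a neighborhood of $P_0$. All their denominators are positive on a common neighborhood of $0$.

Let $\omega$ be a polynomial of degree $2k$ with $k$ nondegenerate local maximizers. Multiplying $\omega$ by a small positive constant, we may assume that $P_0+\varepsilon^{2k}\omega(\cdot/\varepsilon)\in\Sigma$ for all $\varepsilon\in(0,1]$. Let $R^\varepsilon$ be a convex combination of $R_1,\dots,R_l$ having this Taylor polynomial.

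The derivatives of each fixed order of $R^\varepsilon$ are bounded near $0$, uniformly in $\varepsilon$. By Taylor's formula,
$$\varepsilon^{-2k}(R^\varepsilon-\varphi)(\varepsilon t)\to\omega(t)\qquad(\varepsilon\to0)$$
in $C^2$ on compact sets. Nondegenerate local maximizers persist under small $C^2$ perturbations. So, for small $\varepsilon$, $R^\varepsilon-\varphi$ has $k$ strict local maximizers close to $0$, and Proposition 2 (ii) applies.

(ii) We first make an observation. Suppose that $D$ has $r+1$ strict local maximizers in the interval $U\cap Y^-$. Then $D$ is not concave between two consecutive ones, and it is not convex on any neighborhood of one of them. Hence $-D''=(V^*-D_L)''$ alternates strictly on a set of $2r+1$ points of $U\cap Y^-$.

Assume this happens for $r=n+1$. Deleting the two extreme points, we find that $(D_L-V^*)''$ alternates on $2n+1$ points. Since $D_L\in\mathcal R_n(Y^-)$ by Proposition 2 (i), this contradicts Proposition 3 (b). So $M_n(V,U)\le n+1$ by Proposition 1, and (i) gives equality.

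(iii) If $D$ had $k+1$ strict local maximizers in $U\cap Y^-$, the observation and Proposition 4 would give a point with $\kappa\ge k+1$. So $M_n(V,U)\le k$. The conclusion follows from (i) when $k\le n+1$, and from (ii) otherwise. □

The function $\min\{n+1,\kappa\}$ is lower semicontinuous and takes finitely many values. It is therefore locally constant on a dense open subset of $U$. For each $\sigma$ in that subset, and with no further assumption on $V$, we get $M_n(V,I)=\min\{n+1,\kappa(\sigma)\}$ for all sufficiently small open intervals $I\ni\sigma$.

Recall that a function is *operator convex* if it is matrix convex of every order. By the theorem of Bendat and Sherman [4], $\varphi$ is operator convex near $\bar s$ if and only if
$$\varphi(\bar s+h)=\varphi(\bar s)+\varphi'(\bar s)h+\int\frac{h^2}{1-th}\,d\mu(t)\tag{9}$$
for small $|h|$, where $\mu$ is a finite positive measure with compact support.

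**Corollary 6** *Let $m=1$.*

(a) *Assume that each set $\{\sigma\in U\mid\kappa(\sigma)\ge k\}$ is a finite union of intervals, as happens for semialgebraic $V$. Then $M_\infty(V,U)<\infty$ if and only if $\kappa$ is bounded on $U$. In that case finitely many points divide $U$ into open intervals $I_1,\dots,I_r$ on which $\kappa$ takes constant values $k_1,\dots,k_r$, and*
$$\max_jk_j\le M_\infty(V,U)\le k_1+\dots+k_r+r-1.$$

(b) *Assume that $U$ is bounded and $V^*$ is real analytic near $\operatorname{cl}U$. Then $M_\infty(V,U)=\infty$ if and only if $V^*|_U$ is not a rational function and is operator convex on some open subinterval of $U$.*

Proof. (a) If $\kappa$ is unbounded, use Proposition 5 (i). If it is bounded, apply Proposition 5 (iii) to each $I_j$, and allow one more maximizer of $D$ for each division point.

(b) Each $\det K_kV^*$ either vanishes identically or has finitely many zeros in $U$. So (a) applies.

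If (9) holds for $V^*$ at some $\bar s\in U$ and $V^*|_U$ is not rational, then $\mu$ has infinite support. The matrices $K_kV^*(\bar s)$ are its moment matrices, and so $\kappa(\bar s)=\infty$.

Conversely, let $\kappa$ be unbounded. By compactness there is $\bar s\in\operatorname{cl}U$ with $K_kV^*(\bar s)\succeq0$ for all $k$. By Hamburger's theorem [1, Ch. 2], these are the moment matrices of a positive measure. Its moments grow at most exponentially by analyticity, so its support is compact and (9) holds. Finally, if $V^*|_U$ were rational with denominator $p$, then $(p^2V^*)^{(2k)}\equiv0$ for large $k$. By (5), $\kappa$ would be bounded. □

**Example 7** (a) For $0<a<3$ and $\sigma>0$, the function $\sigma^{-a}$ is a positive constant multiple of $\int_0^\infty\lambda^{2-a}(\sigma+\lambda)^{-3}d\lambda$. Integrating (6), we see that $\kappa\equiv\infty$ when $(V^*)''$ is a positive multiple of $\sigma^{-a}$. The same follows for $(V^*)''=1/\sigma+1/(1-\sigma)$ on $(0,1)$. Hence
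$$M_n(V)=n+1\quad\text{for }V(y)=e^y\text{ and for }V(y)=\log(1+e^y).$$

(b) Let $V(y):=|y|^p/p$ and $U:=(0,\infty)$, so that $X_U=\{q_1>0\}$. Then $(V^*)''$ is a multiple of $\sigma^{-a}$ with $a=(p-2)/(p-1)$. By (8) and (a), $M_n(V,U)=1$ for $1<p\le2$, while $M_n(V,U)=n+1$ for $p>2$.

(c) Let $k\ge2$ and $-1=t_1<\dots<t_k=1$. Define $V_k$ by
$$V_k^*(\sigma):=\sum_{i=1}^k\frac{\sigma^2}{1-t_i\sigma}\quad(|\sigma|<1),\qquad V_k^*(\sigma):=\infty\quad(|\sigma|\ge1).$$
Then $V_k\in\Gamma^\infty(\mathbb R)$, and $\kappa\equiv k$ by (6). So $M_n(V_k)=\min\{n+1,k\}$ and $M_\infty(V_k)=k$.

(d) The finiteness assumption in Corollary 6 (a) cannot be dropped. For $V^*(\sigma):=\sigma^2-\cos\sigma$ the fourth and sixth derivatives are never both positive, so $\kappa\le2$. But $q_0(x):=-x^2$ and $q_1(x):=2x$ give $D=\cos$, whence $M_1(V)=\infty$.

## 5 The case $m\ge2$

In one variable, every even order derivative of a function from $\mathcal R$ is subject to a Hankel inequality. In several variables the same is true along each line. We show that along a parabola no restriction remains beyond the fourth order.

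Write the points of $\mathbb R^m$ as $(s,\tau)\in\mathbb R\times\mathbb R^{m-1}$. Fix a unit vector $a\in\mathbb R^{m-1}$ and put $\mathcal R^0:=\mathcal R(\{0\})$. For a function $F$ smooth near $0$, set
$$\widehat F(s,z):=F(s,s^2a+z).$$
Give $s$ the weight $1$, and give the coordinates of $\tau$ and of $z$ the weight $2$. The substitution $\tau=s^2a+z$ preserves weights.

Let $\pi_4F$ be the part of weight at most $4$ of the Taylor series of $F$ at $0$, regarded as an element of the space of polynomials of weight at most $4$. Denoting by $[s^j]$ the coefficient of $s^j$, put
$$\rho_jF:=\big([s^j]\widehat F(s,0),\ [s^{j-2}]\nabla_z\widehat F(s,0)\big)\in\mathbb R^m\quad(j\ge5),$$
$$\pi_NF:=(\pi_4F,\rho_5F,\dots,\rho_NF).$$
For $N\ge4$, the set $C_N:=\pi_N(\mathcal R^0)$ is a convex cone.

**Proposition 8** *Let $m\ge2$.*

(a) *If $\nabla^2F(0)\succ0$ and $K_2[F(\cdot,0)](0)\succ0$, then $\pi_4F\in\operatorname{int}C_4$.*

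(b) *For every $N\ge5$ one has $\operatorname{int}C_N=\operatorname{int}C_4\times(\mathbb R^m)^{N-4}$.*

Proof. (a) The hypotheses are open conditions on $\pi_4F$. So it is sufficient to show that they imply $\pi_4F\in C_4$. Write
$$\pi_4F=\alpha+p_2s^2+p_3s^3+p_4s^4+s\langle g,\tau\rangle+s^2\langle h,\tau\rangle+\langle\tau,B\tau\rangle,$$
with $\alpha$ affine. By (Q) there are $w_1,w_2>0$ and $t_1,t_2$ such that $p_{j+2}=w_1t_1^j+w_2t_2^j$ for $j=0,1,2$. Set
$$\beta:=s+\frac{\langle g,\tau\rangle}{2p_2},\qquad u:=\frac h{p_2}-\frac{p_3g}{p_2^2},$$
$$R:=\alpha+\sum_{i=1}^2\frac{w_i\beta^2}{1-t_is-\langle u,\tau\rangle}+\Big[\langle\tau,B\tau\rangle-\frac{\langle g,\tau\rangle^2}{4p_2}\Big].$$
The form in brackets is positive definite because $\nabla^2F(0)\succ0$. It is therefore a sum of squares, and $R\in\mathcal R^0$. Up to terms of weight at least $5$, the middle sum equals
$$p_2\beta^2+p_3s^3+p_4s^4+s^2\Big\langle\frac{p_3}{p_2}g+p_2u,\tau\Big\rangle.$$
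Hence $\pi_4R=\pi_4F$.

(b) We first prove that
$$\rho_j(\mathcal R^0)=\mathbb R^m\qquad(j\ge5).\tag{10}$$
Define polynomials $W_i$ by $(1-s-\eta s^2)^{-1}=\sum_{i\ge0}W_i(\eta)s^i$. Then $\deg W_i=\lfloor i/2\rfloor$. The generating function of the Chebyshev polynomials of the second kind gives
$$W_i\Big(\frac{-1}{4\cos^2\theta}\Big)=\frac{\sin((i+1)\theta)}{(2\cos\theta)^i\sin\theta}\qquad(0<\theta<\pi/2).$$
So $W_i$ has $\lfloor i/2\rfloor$ simple negative zeros.

For $u\in\mathbb R^{m-1}$ consider $R_u:=s^2/(1-s-\langle u,\tau\rangle)\in\mathcal R^0$. With $\eta:=\langle u,a\rangle$ we have
$$\widehat R_u(s,0)=\frac{s^2}{1-s-\eta s^2},\qquad\nabla_z\widehat R_u(s,0)=\frac{s^2}{(1-s-\eta s^2)^2}\,u.$$
Hence $\rho_jR_u=(W(\eta),W'(\eta)u)$, where $W:=W_{j-2}$ is nonconstant.

Let $(c,d)\in\mathbb R\times\mathbb R^{m-1}$ define a functional which is nonnegative on the convex cone $\rho_j(\mathcal R^0)$. Fix $\eta$ with $W'(\eta)\ne0$ and let $u$ run over $\eta a+a^\perp$. This shows that $d=d_0a$ for some $d_0\in\mathbb R$. Therefore
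$$cW(\eta)+d_0\eta W'(\eta)\ge0\qquad(\eta\in\mathbb R).\tag{11}$$

If $j\ge6$, then $\eta W'(\eta)$ has opposite signs at two consecutive zeros of $W$, so $d_0=0$. Since $W$ changes sign, also $c=0$.

If $j=5$, the substitution $s\mapsto-s$ preserves $\mathcal R^0$ and changes the sign of $\rho_5$. So equality holds in (11). Since $W_3=1+2\eta$, we get again $c=d_0=0$.

In both cases the functional is zero, and (10) follows by separation.

Now let $N\ge5$, $R\in\mathcal R^0$ and $\lambda>0$. The function $\lambda^{-N}R(\lambda s,\lambda^2\tau)$ belongs to $\mathcal R^0$. As $\lambda\to\infty$, its image under $\pi_N$ tends to $(0,\rho_NR)$. By (10), the convex cone $\operatorname{cl}C_N$ contains $\{0\}\times\mathbb R^m$. Hence
$$C_N\subset C_{N-1}\times\mathbb R^m\subset\operatorname{cl}C_N.$$
In finite dimensions a convex set and its closure have the same interior. So $\operatorname{int}C_N=\operatorname{int}C_{N-1}\times\mathbb R^m$, and (b) follows by induction. □

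Below, $\partial_v^j$ denotes the $j$-th derivative in the direction $v$.

**Proposition 9** *Let $m\ge2$ and consider the condition*
$$3\,\partial_v^2V^*(\sigma)\,\partial_v^4V^*(\sigma)\le4\big(\partial_v^3V^*(\sigma)\big)^2\qquad\forall\sigma\in U,\ \forall v\in\mathbb R^m.\tag{12}$$

(i) *If (12) holds, then $M_n(V,U)=1$ for every $n\ge1$.*

(ii) *If (12) fails, then $M_n(V,U)\ge n+1$ for every $n\ge1$.*

*In particular, $M_\infty(V,U)\in\{1,\infty\}$.*

Proof. (i) Suppose that $D$ has two strict local maximizers in the convex set $U\cap Y^-$. Let $\varphi$ and $R$ be the restrictions of $V^*$ and $D_L$ to the line through them. As in the proof of Proposition 5 (ii), $(\varphi-R)''$ alternates strictly on three points. By Proposition 2 (i) and Proposition 4 with $k=1$, we get $K_2\varphi\succ0$ at some point. In view of (8), this contradicts (12).

(ii) Let (12) fail at $(\bar\sigma,v)$. Choose affine coordinates $(s,\tau)$ with origin $\bar\sigma$ and first basis vector $v$. Such a change of coordinates preserves the form (3). Let $\varphi$ denote $V^*$ in these coordinates.

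By (8) and Proposition 8 (a), $\pi_4\varphi\in\operatorname{int}C_4$. So there is $\delta>0$ such that
$$G(s,\tau):=\varphi(s,\tau)-\delta\|\tau-s^2a\|^2$$
also satisfies $\pi_4G\in\operatorname{int}C_4$.

Take a polynomial $\omega$ with $n+1$ nondegenerate local maximizers, and an integer $N>\max\{4,\deg\omega\}$. By Proposition 8 (b), $\pi_NG\in\operatorname{int}C_N$. Hence there are $R_1,\dots,R_l\in\mathcal R^0$ such that the convex hull of the $\pi_NR_i$ is a neighborhood of $\pi_NG$. All their denominators are positive on a common neighborhood of $0$.

The coefficients of $\omega_\varepsilon(s):=\varepsilon^N\omega(s/\varepsilon)$ tend to $0$ with $\varepsilon$. So, for small $\varepsilon>0$, some convex combination $R^\varepsilon$ of the $R_i$ satisfies $\pi_NR^\varepsilon=\pi_N(G+\omega_\varepsilon)$. For $D^\varepsilon:=R^\varepsilon-\varphi$ we get
$$\widehat{D^\varepsilon}(s,z)=\varepsilon^N\omega(s/\varepsilon)-\delta\|z\|^2+h_\varepsilon(s,z).$$
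The derivatives of each fixed order of $h_\varepsilon$ are bounded on a fixed neighborhood of $0$, uniformly in $\varepsilon$. By the definition of $\pi_N$, the Taylor series of $h_\varepsilon$ contains none of the monomials
$$s^j\quad(j\le N),\qquad s^jz_i\quad(j\le N-2),\qquad z_iz_{i'}.$$
Every other monomial $s^jz^\gamma$ satisfies $j+|\gamma|N/2>N$. Taylor's formula therefore gives
$$\varepsilon^{-N}\widehat{D^\varepsilon}(\varepsilon t,\varepsilon^{N/2}w)\to\omega(t)-\delta\|w\|^2\qquad(\varepsilon\to0)$$
in $C^2$ on compact sets.

The limit has $n+1$ nondegenerate local maximizers, and $(s,z)\mapsto(s,s^2a+z)$ is a diffeomorphism. So, for small $\varepsilon$, $D^\varepsilon$ has $n+1$ strict local maximizers close to $0$. Proposition 2 (ii) completes the proof. □

**Corollary 10** *Let $m\ge2$ and $V\in\Gamma^\infty(\mathbb R^m)$. If $V$ is quadratic, then $M_n(V)=1$ for every $n$. Otherwise $M_n(V)\ge n+1$ for every $n$.*

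Proof. If $V$ is quadratic, so is $V^*$, and (12) holds. It remains to show that (12) forces $V$ to be quadratic.

Assume (12), so that $M_1(V)=1$. Fix $y\in\mathbb R^m$ and $v\ne0$, and put $g(t):=V(y+tv)$. Then $g\in\Gamma^\infty(\mathbb R)$. Since $q_0+g\circ q_1=q_0+V\circ(y+q_1v)$, we have $M_1(g)=1$. By Proposition 5 (i), $K_2\varphi$ is nowhere positive definite for $\varphi:=g^*$.

Differentiating $\varphi''(g'(t))=1/g''(t)$ twice, we obtain
$$\big[3\varphi''\varphi^{(4)}-4(\varphi''')^2\big]\circ g'=\frac{5(g''')^2-3g''g^{(4)}}{(g'')^6}=\frac92\,(g'')^{-10/3}\big((g'')^{-2/3}\big)''.$$
By (8), the left-hand side is nonpositive. So $(g'')^{-2/3}$ is a positive concave function on $\mathbb R$, and hence it is constant. Thus $\partial_v^3V(y)=0$ for all $y$ and $v$, and $V$ is quadratic. □

**Example 11** (a) For $V_k$ from Example 7 (c), a function $q_0+V_k\circ q_1$ has at most $k$ strict local maximizers in any dimension. A function $q_0+\frac12q_2^2$ has at most one. Nevertheless, by Corollary 10, $q_0+V_k\circ q_1+\frac12q_2^2$ can have $n+1$ of them on $\mathbb R^n$, for every $n$.

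(b) The finiteness of $V$ is needed in Corollary 10. Let $V(y):=-\sqrt{1-\|y\|^2}$ on the closed unit ball, so that $V^*(\sigma)=\sqrt{1+\|\sigma\|^2}$. Along a suitably parametrized line, $V^*$ equals $\varphi(s)=\sqrt{c^2+s^2}$ with $c\ge1$. Since $(\varphi'')^{-1/3}=c^{-2/3}\varphi$ is convex, (12) holds. Hence $M_n(V,\mathbb R^m)=1$ for every $n$.

## 6 Relations with previous results

Three families of functions $V$ recur in the papers of Gao and his collaborators surveyed in [16, Sect. 6]. They are the positive definite quadratic forms, sums of exponentials plus a quadratic form in the remaining variables, and $\beta^{-1}\log(1+\sum_{i\le p}e^{\beta y_i})$ plus a quadratic form in the remaining variables. All belong to $\Gamma^\infty(\mathbb R^m)$.

For the first family, which is the one treated in [5], there is at most one strict local maximizer. This is elementary, because on each line $f$ is a polynomial of degree at most four with nonnegative coefficient of degree four. For the double-well potential, uniqueness and a full characterization of the local maximizer were obtained by Xia, Sheu, Fang and Xing [15, Ths. 4, 5].

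As soon as one exponential is present, Example 7 (a) and Corollary 10 give $M_n(V)\ge n+1$, with equality for $m=1$. The polynomial $\omega$ in our constructions may be chosen with distinct local maximum values, and then the maximizers obtained have distinct values too. So, for these families, a pair satisfying the double-max duality need not give the largest local maximum.

Counting results for related problems mostly concern local minimizers. Martínez [10] proved that the trust region subproblem has at most one local nonglobal minimizer. Song, Xia and Liu [14] coupled that problem with a convex function. They gave a sufficient condition for uniqueness, and for each prescribed number they constructed a convex function producing that many local nonglobal minimizers. Here the convex function is prescribed and only the quadratic data may be chosen.

The closest results known to us concern Gaussian mixtures. The logarithm of the density of a mixture with $m+1$ components has the form $q_0+V\circ q$, with $V(y)=\log(1+\sum_ie^{y_i})$. In that case $x(\sigma)$ is the ridgeline of Ray and Lindsay [11], and Proposition 1 is essentially their correspondence of modes.

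Ray and Ren [12] proved that the maximal number of modes for two components in $\mathbb R^n$ is $n+1$. Proposition 5 (ii) shows that their upper bound needs only the strict matrix convexity of order $n+1$ of the negative binary entropy. It holds for every $V^*$ with this property and for arbitrary quadratic data. For more components see [3] and [17], and for elliptical components see [2]. The Gaussian results all concern one particular $V$ for each $m$. We have not found in the literature a counterpart of Proposition 5 (iii), Corollary 6, Proposition 9 or Corollary 10.

The matrices $K_k\varphi$ go back to Bendat and Sherman [4]. Hansen and Tomiyama [6] studied them for fixed order and characterized matrix convexity of order two by the concavity of $(\varphi'')^{-1/3}$, which is the quantity in (8). The characterization for all orders is due to Heinävaara [7]. The systematic use of $p^2\varphi$, as in (5), is taken from his paper [8], where refinement of the nodes also serves to connect local and global statements. The description of the boundary of $C$ in Step 1 of Proposition 4 follows the classical theory of Chebyshev systems [9].

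Rolle's theorem alone, as in Proposition 3 (a), gives a point which depends on the test polynomial $p$. Proposition 4 gives a single point at which the whole matrix $K_{k+1}\varphi$ is positive definite. Example 7 (d) shows that its hypothesis $K_k\varphi\succ0$ cannot be omitted.

For $m\ge2$ our results decide whether $M_n(V,U)$ is bounded, but they do not give its rate of growth.

**Open problem.** Let $m\ge2$ and assume that (12) fails. Is it always true that $M_n(V,U)/n\to\infty$?

## 7 Conclusions

– For $m=1$, on an interval where $V^*$ has constant order $k$ of strict matrix convexity, the maximal number of strict double-max pairs is exactly $\min\{n+1,k\}$ (Proposition 5). Every value of $k$ occurs.

– For $m=1$ and $V^*$ analytic near a compact interval, a bound independent of $n$ fails exactly when $V^*$ is nonrational and operator convex on a subinterval (Corollary 6).

– For $m\ge2$, a bound independent of $n$ exists if and only if (12) holds, and then the bound is one (Proposition 9). In $\Gamma^\infty(\mathbb R^m)$ this happens only for quadratic $V$ (Corollary 10).
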